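# Recursive Spectral Bi-partitioning on Non-binary Hierarchies: Caterpillar Trees and a Square-Root Degree Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recursive bi-partitioning by the signs of the Fiedler vector always outputs a binary tree. We ask which tree it outputs when the underlying hierarchical stochastic block model is not binary. The population Fiedler eigenvalue is then multiple, so the split is chosen by the noise. We prove that in sparse networks this choice is generically deterministic. Down to degrees of order $\log n$, the children of each node are detached one at a time, in increasing order of the harmonic mean of their excess degrees. In dense or exactly symmetric networks the choice is random, and we find its limiting law. When the two smallest harmonic means tie, the children with larger means are instead cut in half, at all degrees $\log n\ll d\ll\sqrt n$. We give a necessary and sufficient condition for weak consistency near such a tie, and a sharp threshold for strong consistency. As a consequence, the degree needed for exact recovery on all trees is $\omega(\sqrt{n\log n})$, whereas order $\log n$ suffices on binary trees.

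## 1 Introduction

A community need not have exactly two sub-communities. A university may consist of three schools, no two of which are closer to each other than to the third. The planted partition model, a standard benchmark for community detection, is of this kind: its hierarchy is a star. A recursive bi-partitioning algorithm still draws a binary dendrogram for such a network. To read the dendrogram, one needs to know whether the true communities survive in it and what the additional branchings mean.

The existing theory for these algorithms is mostly built on binary trees [2, 4, 14]. In particular, Lei, Li and Lou [13] showed that recursively splitting by the signs of the Fiedler vector of the unnormalized Laplacian recovers an unbalanced, multiscale binary hierarchy at degrees of order $\log n$. Their starting point is that the population Fiedler vector depends only on the two top-level groups, whatever happens inside them. They note that three groups with a common between-group probability fall outside their model. For such groups the same rigidity becomes an obstacle. If the root has $k$ children, the population Fiedler eigenvalue has multiplicity $k-1$ *for all sizes and internal densities of the children*. The population Laplacian thus prefers no split to any other.

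In this paper we determine how the tie is broken. Each child $a$ has a score $h_a$, the harmonic mean of the excess expected degrees of its members. There are three outcomes.

1. If the network is sparse and the scores are separated, the first split isolates exactly the child with the lowest score. The recursion replaces each multiway node by a deterministic caterpillar.
2. If the network is dense, or the children are identical, no child is cut and the grouping of the children is random.
3. If the two lowest scores nearly tie and another is larger, the split passes through the child with the larger score, unless the degrees are much larger than $\sqrt n$.

All three occur in the planted partition model with three communities. For instance, with proportions $(1/4,1/4,1/2)$ and degrees $\log n\ll d\ll\sqrt n$, the Fiedler vector bisects the largest community.

The proofs reduce the Fiedler problem to a quadratic form in $k$ variables. It has a Gaussian part, of first order in the noise, and a deterministic part, of second order. In sparse networks the second-order part is the larger one.

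### 1.1 Notation

We write $[n]=\{1,\dots,n\}$, $e_i$ for the canonical basis vectors, $\mathbf 1$ for the all-ones vector and $\Phi$ for the standard normal distribution function. The $i$-th row of a matrix $X$ is $X_i$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a quadratic form it denotes the largest absolute value on the unit sphere.

We consider sequences of models with $n\to\infty$. The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, depend only on the parameter $\xi$ below, and on $\kappa$ and $c_1$ where these are in force. Only finitely many tree shapes will be possible, so the shape can be fixed by passing to subsequences.

## 2 A Multiway Hierarchical Stochastic Block Model

### 2.1 Model formulation

We use the model of [13] without the restriction to binary trees. Let $\mathcal T$ be a rooted tree in which every internal node has at least two children. Each node $s$ carries a set $\mathcal G_s\subset[n]$ of size $n_s$ and a probability $p_s$. The root $\emptyset$ carries $[n]$, and the sets of the children of $s$ partition $\mathcal G_s$. The sets at the leaves are the *primitive communities*. We assume throughout that

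- $p_s<p_t$ whenever $t$ is a child of $s$ (weak assortativity);
- $n_s\ge n/\xi$ for all $s$, where $\xi$ is a constant.

Let $P_{ij}=p_s$, where $s$ is the lowest node with $i,j\in\mathcal G_s$. The adjacency matrix $A$ is symmetric, with independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. The Laplacian $L=\mathrm{diag}(A\mathbf 1)-A$ does not depend on the diagonal of $A$, and we set $A_{ii}=P_{ii}$ for convenience.

Label the children of the root by $1,\dots,k$, and let $a(i)$ be the child containing $i$. Put $q=p_\emptyset$, $\sigma^2=q(1-q)$ and $\pi_a=n_a/n$. The *excess degree* of a unit $i$ and the *score* of a child $a$ are
$$
\delta_i=\sum_{j=1}^n(P_{ij}-q),\qquad h_a=\Big(\frac1{n_a}\sum_{i\in\mathcal G_a}\frac1{\delta_i}\Big)^{-1}.
$$
We order the children so that $h_1\le\dots\le h_k$. If $a$ is a leaf, then $h_a=n_a(p_a-q)$. The excess degree is constant on each primitive community $\mathcal G_\ell$, and we denote its value there by $\delta_\ell$. Finally, let
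$$
\beta_a=\frac{n\sigma}{h_a},\qquad g=\min_{a\le k}n_a(p_a-q),\qquad \varepsilon=\frac{\sqrt{(g+nq)\log n}}{g}.
$$
Note that $g\le\delta_i\le n$ and $h_1\le\xi\min_i\delta_i$. Smallness of $\varepsilon$ is our density gap condition.

**Definition 2.1.** The model is *single-scale with degree $d$* if $d=n\max_{i,j}P_{ij}=\omega(\log n)$ and, for a constant $c_1>0$, both $nq$ and $\min_{a}n(p_a-q)$ are at least $c_1d$.

In that case $g\asymp\delta_i\asymp h_a\asymp n\sigma^2\asymp d$, $\beta_a\asymp\sqrt{n/d}$ and $\varepsilon\asymp\sqrt{(\log n)/d}$.

### 2.2 Population unnormalized graph Laplacian

Decompose $\mathbf 1^\perp=V\oplus W$. Here $V$ consists of the vectors in $\mathbf 1^\perp$ that are constant on each of $\mathcal G_1,\dots,\mathcal G_k$, and $W$ consists of the vectors that sum to zero on each of them. Let
$$
\mathcal H=\Big\{z\in\mathbb R^k:\sum_a\pi_az_a=0\Big\},\qquad \|z\|^2=\sum_a\pi_az_a^2 .
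$$
We identify $z\in\mathcal H$ with the vector $v\in V$ given by $v_i=z_{a(i)}/\sqrt n$. This identification is an isometry. Write $L^*=\mathbb E L$ and $M=L^*-nqI$.

**Theorem 2.2.**

1. $MV=\{0\}$, $MW\subset W$, and $M\succeq gI$ on $W$. Hence the Fiedler eigenvalue of $L^*$ is $nq$, and its eigenspace is $V$.
2. On vectors that sum to zero on each primitive community, $M$ acts as $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_n)$.
3. Suppose $k\ge3$ and $\gamma:=\beta_1-\beta_2>0$. The form $B(z)=\sum_a\pi_a\beta_az_a^2$ has, up to sign, a unique maximizer $x^*$ on the unit sphere of $\mathcal H$. It is given by
$$
x_a^*\propto\frac1{\beta_a-\mu^*},\qquad\text{where }\mu^*\in(\beta_2,\beta_1)\text{ solves }\sum_a\frac{\pi_a}{\beta_a-\mu^*}=0 .
$$
Moreover, $\beta_1-\mu^*\asymp\mu^*-\beta_2\asymp\gamma$. With a suitable choice of sign, $x_1^*\asymp1$ and $-x_a^*\asymp\gamma/(\beta_1-\beta_a)$ for $a\ge2$, all these quantities being positive.

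Parts (1) and (2) are known [13, 16], and the equation in (3) is the secular equation of a constrained eigenproblem [9]. The form $B$ plays no role in the spectrum of $L^*$. It will arise from the noise, and what matters is that the signs of $x^*$ separate child $1$ from all the others.

## 3 Consistency and Tie-breaking of Recursive Spectral Clustering

### 3.1 Criteria for consistency

Let $u$ be a Fiedler vector of $L$, that is, a minimizer of the Rayleigh quotient on $\mathbf 1^\perp$, and let $\lambda$ be its eigenvalue. The first split is $\{S,S^c\}$ with $S=\{i:u_i\ge0\}$. Any grouping of the children is compatible with the model, so we penalize only cuts through a child:
$$
\mathrm{err}=\frac1n\sum_{a=1}^k\min\{|\mathcal G_a\cap S|,\ |\mathcal G_a\setminus S|\}.
$$
The first split is *weakly consistent* if $\mathrm{err}=o_{\mathbb P}(1)$, and *strongly consistent* if $\mathbb P(\mathrm{err}=0)\to1$.

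A *binary refinement* of $\mathcal T$ replaces each internal node by a binary tree whose leaves are the children of that node. We say that the algorithm *returns* a refinement if, at each internal node of the refinement, it splits the induced subgraph exactly into the two children. As in [13], stopping rules are not considered.

Write $u=\hat v+\hat w$ with $\hat v\in V$ and $\hat w\in W$. We will see that $\hat v\neq0$ with high probability, and we scale $u$ so that $\|\hat v\|=1$. The corresponding unit vector $x\in\mathcal H$ is the *profile* of $u$. Thus $x_a$ is the average of $\sqrt n\,u_i$ over $\mathcal G_a$.

### 3.2 Main results

For $a<b$, let $Z_{ab}$ be the number of edges between $\mathcal G_a$ and $\mathcal G_b$, standardized to have mean zero and variance one. Define
$$
\Gamma(z)=\sum_{a<b}\sqrt{\pi_a\pi_b}\,Z_{ab}(z_a-z_b)^2 .
$$
Then $\|\Gamma\|=O_{\mathbb P}(1)$. If $n\sigma\to\infty$, the $Z_{ab}$ converge in law to independent standard normal variables.

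**Theorem 3.1 (Reduction to $k$ variables).** There are constants $c_0,C>0$, depending only on $\xi$, such that the following hold when $\varepsilon\le c_0$.

1. With probability $1-O(n^{-10})$, $\ \max_i|\sqrt n\,u_i-x_{a(i)}|\le C\varepsilon$.
2. If $n\sigma\to\infty$, then with probability tending to one $x$ maximizes
$$
B(z)-\Gamma(z)+\Psi(z)\tag{1}
$$
over the unit sphere of $\mathcal H$, where $\Psi$ is a random quadratic form with $\|\Psi\|\le(C\varepsilon+o_{\mathbb P}(1))\beta_1$.
3. If the model is single-scale, then $\|\Psi\|=\beta_1\cdot O_{\mathbb P}(d^{-1}+n^{-1/2})$.

The split is therefore decided by a competition between $B$ and $\Gamma$. We first consider the case where $B$ dominates.

For an internal node $s$, define $k_s$, $\sigma_s$, $\varepsilon_s$ and $h_{s,1}\le\dots\le h_{s,k_s}$ by applying Section 2.1 to the model induced on $\mathcal G_s$. The *caterpillar refinement* of $\mathcal T$ detaches the children of each $s$ one at a time, in this order.

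**Theorem 3.2 (Deterministic tie-breaking).** Fix $\kappa\in(0,1]$. There is a constant $c=c(\xi,\kappa)>0$ with the following property. Suppose that $\varepsilon_s\le c$ at every internal node, and that every node with $k_s\ge3$ satisfies
$$
\begin{aligned}
&\text{Score separation:}&& h_{s,j+1}\ge(1+\kappa)h_{s,j}\quad(1\le j\le k_s-2),\\
&\text{Sparsity:}&& h_{s,k_s-2}=o(n\sigma_s).
\end{aligned}
$$
Then the algorithm returns the caterpillar refinement with probability tending to one.

*Remark 1 (Sparse and multiscale networks).* If all probabilities have the same order, the sparsity condition holds as soon as they tend to zero. The theorem then covers degrees from $C\log n$ to $o(n)$. It also covers multiscale networks, as long as the probabilities inside the children of $s$ are $o(\sigma_s)$.

*Remark 2 (Reproducible artifacts).* The added branchings correspond to no difference in the between-group probabilities, yet they reappear in independent draws of the network. Stability of a dendrogram under replication is therefore not evidence that its branchings are real.

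The next result shows that the sparsity condition cannot be dropped.

**Theorem 3.3 (Random tie-breaking).** Fix $k\ge3$ and assume one of the following.

- (a) $\varepsilon\to0$, $n\sigma\to\infty$, and all $\pi_a$ and $\beta_a$ converge to finite limits.
- (b) The model is single-scale, and the $k$ children have identical subtrees, sizes and probabilities.

Let $\Gamma_\infty$ be the form $\Gamma$ with the limiting $\pi_a$ and with independent standard normal $Z_{ab}$. Let $B_\infty=\lim B$ in case (a), and $B_\infty=0$ in case (b). Then $x$ converges in law, up to sign, to the unit maximizer of $B_\infty-\Gamma_\infty$. The first split is strongly consistent, and each of the $2^{k-1}-1$ bipartitions of the children has a positive limiting probability.

We turn to near ties. For a leaf $\ell$ with $\mathcal G_\ell\subset\mathcal G_a$, define its *margin*, and the smallest margin, by
$$
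m_\ell=\frac{\delta_\ell\,|x_a^*|}{\sqrt{nq}},\qquad m=\min_\ell m_\ell .
$$
If $h_1=h_2$, we set all margins to zero.

**Theorem 3.4 (Thresholds).** Let the model be single-scale with degree $d$.

1. The first split is weakly consistent if $d=\omega(\sqrt n)$, and strongly consistent if $d=\omega(\sqrt{n\log n})$.

Assume further that $k\ge3$ and $h_k\ge(1+\kappa)h_1$ for a constant $\kappa>0$. Then $m\asymp(h_2-h_1)/\sqrt d$, and the following hold.

2. The first split is weakly consistent if and only if
$$
\frac{h_2-h_1}{\sqrt d}+\frac d{\sqrt n}\longrightarrow\infty .
$$
3. Let $d=o(\sqrt n)$, and let $\ell$ be a leaf with $\mathcal G_\ell\subset\mathcal G_a$ and $h_a\ge(1+\kappa)h_1$. The smaller of the two parts into which $\mathcal G_\ell$ is split has size $(\Phi(-m_\ell)+o_{\mathbb P}(1))\,n_\ell$.
4. Let $d=o(\sqrt{n\log n})$. If $\liminf m/\sqrt{2\log n}>1$, the first split is $\{\mathcal G_1,\mathcal G_1^c\}$ with probability tending to one. If $\limsup m/\sqrt{2\log n}<1$, then $\mathbb P(\mathrm{err}=0)\to0$.
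5. If $h_1=h_2$ and $d=O(\sqrt{n\log n})$, the first split is not strongly consistent.

*Remark 3 (The role of degrees).* If the children are primitive, then $h_2-h_1$ is the difference between the two lowest expected degrees, and a degree has standard deviation of order $\sqrt d$. So under the hypotheses of part (2) with $d=O(\sqrt n)$, the sign rule is weakly consistent exactly when thresholding the degrees would already find $\mathcal G_1$.

**Corollary 3.5 (The whole hierarchy).**

1. Consider models in which $np_\emptyset$ and all parent-to-child increments $n(p_t-p_s)$ are at least $c_1d$, where $d=n\max P_{ij}$. If $d=\omega(\sqrt{n\log n})$, the algorithm returns a binary refinement of $\mathcal T$ with probability tending to one. For every sequence $\log n\ll d\lesssim\sqrt{n\log n}$, this fails for a three-leaf model with $c_1=1/2$.
2. Suppose each split is made at the widest gap between consecutive sorted entries of $u$, instead of at zero. If $\varepsilon_s\le c(\xi)$ at every internal node, this algorithm returns a binary refinement with probability $1-O(n^{-10})$.

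The rule in part (2) is the classical gap cut [18]. It needs no condition on the scores, so the square-root threshold is the price of cutting at zero.

### 3.3 Main challenge to handle non-binary nodes

Perturbation bounds such as those of [1, 12] control an eigenspace up to a rotation. Here the rotation is the object of interest, and there is no population eigengap inside $V$ to control it. In the single-scale case, the noise $L-L^*$ has norm at least of order $\sqrt d$, while the eigenvalue $nq$ splits only by $O_{\mathbb P}(1)$.

Near a tie we need more precision. The entries of $\sqrt n\,u$ fluctuate by about $d^{-1/2}$ within a child, so the profile must be located to within $o(d^{-1/2})$. Operator norm bounds give the relative error $\varepsilon\asymp\sqrt{(\log n)/d}$, which is too large.

### 3.4 Proof ideas

We eliminate $W$ by a Schur complement, as in degenerate perturbation theory [10]. With $N=L-L^*$, the effective form on $V$ is approximately
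$$
v^\top Nv-\sum_i\frac{(Nv)_i^2}{\delta_i}.
$$
Only edges between different children contribute to $Nv$. The first term equals $\sigma\Gamma(z)$. The second is a sum of $n$ squares, and it concentrates at $\sigma B(z)$ plus a constant. This is the source of the harmonic means.

The third-order term is smaller than its operator norm bound suggests. A moment computation shows that it is $O_{\mathbb P}(1/d)$, which is enough for Theorem 3.4. For the entrywise bound we use the leave-one-out method [1, 5, 12]. We apply it to the linear system that determines $\hat w$ from $\hat v$, which is well conditioned even though the eigenvector problem is not.

### 3.5 Comparison with previous theoretical results

The Fiedler-vector guarantees in [2, 3, 5, 13] concern two top-level groups, and the recursive adjacency-based results in [12, 14] concern binary trees. So do the bottom-up guarantees in [6]. For $k=2$, the density gap condition of [13] implies $\varepsilon\le c_0$, so Theorem 3.1(1) includes their strong consistency conclusion. Their degree variation condition is not needed for it.

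The closest work on non-binary trees is that of Morán Ledezma [16]. He identifies the multiplicities of the population eigenvalues and shows, for dense graphs, that the projector onto the *whole* eigenspace reveals the children. That projector does not determine the single eigenvector used by the algorithm. Schaub, Li and Peel [17] relate repeated eigenvalues to spurious hierarchies and propose a perturbation test against them. Fang and Rohe [7] observe on empirical networks that many entries of a splitting vector can lie near zero. To our knowledge, neither the selection rule nor the thresholds above have appeared before.

Second-order noise effects are classical for eigenvalues [8], and Tang [19] computed them for adjacency matrices of block models. Liu, Wang and Wang [15] show that a heterogeneous variance profile biases the eigenspaces of a low-rank signal. They assume independent noise entries and an eigengap large enough to keep the bias small. In our setting the eigengap is zero, and the second-order term determines the eigenvector at leading order.

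## 4 Examples

Consider the planted partition model with three communities, within-community probability $p=d/n$ and between-community probability $q=p/2$. Here $h_a$ is proportional to $n_a$. The table lists consequences of the theorems.

| Proportions | Degree | First split |
|---|---|---|
| $(\frac16,\frac13,\frac12)$ | $C\log n\le d=o(n)$ | exact; isolates the smallest community |
| $(\frac16,\frac13,\frac12)$ | $p$ fixed | exact; each community is isolated with positive probability |
| $(\frac13,\frac13,\frac13)$ | $d=\omega(\log n)$ | exact; each community is isolated with probability $\to\frac13$ |
| $(\frac14,\frac14,\frac12)$ | $\log n\ll d\ll\sqrt n$ | halves the largest community; $\mathrm{err}\to\frac14$ |
| $(\frac14,\frac14,\frac12)$ | $\sqrt n\ll d\lesssim\sqrt{n\log n}$ | weakly but not strongly consistent |
| $(\frac14,\frac14,\frac12)$ | $d\gg\sqrt{n\log n}$ | strongly consistent |

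Now take sizes $n(\frac14-t,\frac14+t,\frac12)$ with $t\downarrow0$. The secular equation gives $|x_3^*|\sim8\sqrt2\,t$, so $m\sim4t\sqrt d$. For $\log n\ll d\ll\sqrt{n\log n}$, the sharp threshold for strong consistency is therefore $t=\sqrt{(\log n)/(8d)}$.

## 5 Proofs of Main Results

### 5.1 Supporting lemmata

**Lemma 5.1 (Standard inequalities).**

1. (Bernstein; [20, Theorem 1.4].) Let $S_j$ be independent centered symmetric $r\times r$ matrices with $\|S_j\|\le b$ and $\|\sum_j\mathbb ES_j^2\|\le s^2$. Then $\mathbb P(\|\sum_jS_j\|\ge t)\le2r\exp\{-t^2/(2s^2+2bt/3)\}$.
2. (Kolmogorov; [11, Lemma 8.1].) For each $\eta>0$ there are $t_0,c>0$ with the following property. If $Y$ is a sum of independent centered variables bounded by $b$ and $\operatorname{Var}Y=s^2$, then $\mathbb P(Y>ts)\ge e^{-(1+\eta)t^2/2}$ for $t_0\le t\le cs/b$.
3. (Davis–Kahan; [21].) If the two largest eigenvalues of a symmetric matrix differ by $\gamma'>0$, a symmetric perturbation of norm $\eta$ moves its top unit eigenvector by at most $2^{3/2}\eta/\gamma'$, up to sign.

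**Lemma 5.2 (Connected polynomials).** Let $X_e$ be independent centered variables indexed by the pairs in $[n]$, with $|X_e|\le1$ and $\operatorname{Var}X_e\le\tau/n$. For $r\le4$, let $F=\sum c(e_1,\dots,e_r)X_{e_1}\cdots X_{e_r}$, where $|c|\le1$ and $c$ vanishes unless the edges $e_1,\dots,e_r$ form a connected graph. Then
$$
|\mathbb EF|\lesssim n\sum_{1\le j\le r/2}\tau^j,\qquad\operatorname{Var}F\lesssim n\sum_{1\le j\le r}\tau^j .
$$

*Proof.* A monomial with $j$ distinct edges has expectation at most $(\tau/n)^j$ in absolute value. The expectation is zero unless each edge occurs at least twice. A connected graph with $j$ edges has at most $j+1$ vertices, so there are $O(n^{j+1})$ such monomials. This proves the first bound.

Two monomials are uncorrelated unless they share an edge and each edge occurs at least twice in their product. Their union is then connected, with $j\le r$ distinct edges, and their covariance is $O((\tau/n)^j)$. The same count proves the second bound. ∎

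**Lemma 5.3 (Stability of the profile).** Let $k\ge3$ and $\gamma=\beta_1-\beta_2\ge0$. Let $x$ maximize $B+F$ on the unit sphere of $\mathcal H$, where $F$ is a quadratic form of norm $\eta$.

1. For every $a$, $\ (\beta_1-\beta_a)|x_a|\lesssim\gamma+\eta$.
2. If $\gamma>0$ and $\eta\le c\gamma$, then, up to a global sign, $|x_a/x_a^*-1|\lesssim\eta/\gamma$ for every $a$.

*Proof.* Let $\mu$ be the maximum. By interlacing, the maximum of $B$ lies in $[\beta_2,\beta_1]$, so $|\beta_1-\mu|\le\gamma+\eta$. The Lagrange conditions say that $(\beta_a-\mu)x_a=\nu+O(\eta)$ for some $\nu$ that does not depend on $a$. Hence
$$
(\beta_a-\mu)x_a=(\beta_1-\mu)x_1+O(\eta).\tag{2}
$$
Since all $|x_a|\le\sqrt\xi$, part (1) follows.

The second eigenvalue of $B$ on $\mathcal H$ is at most $\beta_2$, so by Theorem 2.2(3) its top eigengap is at least $c\gamma$. Lemma 5.1(3) gives $x_1=x_1^*(1+O(\eta/\gamma))$. Also $|\mu-\mu^*|\le\eta$ and $|\beta_a-\mu^*|\gtrsim\gamma$, so $\beta_a-\mu=(\beta_a-\mu^*)(1+O(\eta/\gamma))$ for all $a$. Substitute these into (2) and use $(\beta_a-\mu^*)x_a^*=(\beta_1-\mu^*)x_1^*\asymp\gamma$. ∎

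For $J\subset[k]$ with $|J|\ge2$, let $\mathcal H_J$ consist of the vectors in $\mathcal H$ supported on $J$.

**Lemma 5.4 (The Gaussian form).** The form $\Gamma_\infty$ is a nondegenerate Gaussian vector in the space of quadratic forms on $\mathcal H$. For any fixed form $B'$, the maximizer of $B'-\Gamma_\infty$ on the unit sphere of $\mathcal H_J$ is almost surely unique up to sign, and its coordinates in $J$ are nonzero.

*Proof.* The form $\Gamma$ is unchanged when a constant is added to $z$. If it vanishes on $\mathcal H$, it therefore vanishes on $\mathbb R^k$, and all $Z_{ab}$ are zero. So the linear map $(Z_{ab})\mapsto\Gamma$ is injective. Both spaces have dimension $k(k-1)/2$, so it is bijective.

The restriction of $B'-\Gamma_\infty$ to $\mathcal H_J$ thus has a density. A rotation-invariant Gaussian form almost surely has a simple top eigenvalue and a uniformly distributed top eigenvector, which avoids each of the proper subspaces $\{z_a=0\}$, $a\in J$. By absolute continuity, the exceptional events are also null for $B'-\Gamma_\infty$. ∎

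### 5.2 Proof of Theorem 2.2

For $y\perp\mathbf 1$,
$$
(My)_i=\delta_iy_i-\sum_j(P_{ij}-q)y_j .\tag{3}
$$
This is the Laplacian with weights $P_{ij}-q$. The weights vanish between children and are at least $p_a-q$ inside $\mathcal G_a$, which gives (1). Part (2) holds because each row of $P$ is constant on primitive communities.

For (3), the function $\mu\mapsto\sum_a\pi_a/(\beta_a-\mu)$ increases from $-\infty$ to $\infty$ on $(\beta_2,\beta_1)$, so it has a unique root $\mu^*$ there. The vector with entries $1/(\beta_a-\mu^*)$ lies in $\mathcal H$ and satisfies the Lagrange conditions for $B$ with eigenvalue $\mu^*$. By interlacing, all other eigenvalues are at most $\beta_2$. Finally,
$$
\frac{\pi_2}{\mu^*-\beta_2}\le\frac{\pi_1}{\beta_1-\mu^*}\le\frac1{\mu^*-\beta_2}.
$$
Thus $\beta_1-\mu^*\asymp\mu^*-\beta_2\asymp\gamma$, and $\mu^*-\beta_a\asymp\beta_1-\beta_a$ for $a\ge2$. Normalizing the vector completes the proof. ∎

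### 5.3 Proof of Theorem 3.1

Let $R_0$ be the inverse of $M$ on $W$, extended by zero on $W^\perp$. Let $\Pi$ be the orthogonal projection onto the vectors that are constant on primitive communities. By Theorem 2.2 and symmetry,
$$
R_0-\Delta^{-1}=\Pi(R_0-\Delta^{-1})\Pi,\qquad\|R_0\|\le\frac1g,\qquad\|R_0-\Delta^{-1}\|\le\frac1g .\tag{4}
$$
Put $d_i=\delta_i+nq$. Since $\delta_i\ge g$, the definition of $\varepsilon$ gives
$$
\sqrt{d_i\log n}\le\varepsilon\delta_i,\qquad d_i\le\varepsilon^2g\delta_i,\qquad\log n\le\varepsilon^2g .\tag{5}
$$
In particular $g\ge1$, and (4) gives $(R_0)_{ii}\le1/\delta_i+\xi/(ng)\lesssim1/\delta_i$.

#### 5.3.1 The Schur complement

Let $X=A-P$, so that
$$
N=L-L^*=\sum_{i<j}X_{ij}(e_i-e_j)(e_i-e_j)^\top .
$$
Let $E$ be the part of this sum over pairs in different children, and let $N^{(i)}$ be the part over pairs not containing $i$. Note that $Nv=Ev$ for $v\in V$.

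By Lemma 5.1(1) and (5), the following hold for all $i\in[n]$ and $b\in[k]$ with probability $1-O(n^{-10})$:
$$
\|E\|\le\tfrac12C_1\varepsilon g,\qquad\|R_0^{1/2}NR_0^{1/2}\|\lesssim\varepsilon,\qquad\|R_0^{1/2}N^{(i)}R_0^{1/2}\|\lesssim\varepsilon,\tag{6}
$$
$$
\|X_i\|^2\lesssim d_i,\qquad\Big|\sum_{j\in\mathcal G_b}X_{ij}\Big|\lesssim\sqrt{d_i\log n}\le\varepsilon\delta_i .\tag{7}
$$
For $E$, the summands have norm at most $2$ and the variance parameter is at most $2nq$. For the other two matrices in (6), the summands have norm at most $2/g$, and the variance parameter is at most
$$
\frac2g\,\|R_0^{1/2}L^*R_0^{1/2}\|\le\frac{2(g+nq)}{g^2}.
$$
We work on this event.

For $|\theta|\le C_1\varepsilon g$, let $R(\theta)$ be the inverse of the compression of $M+N-\theta I$ to $W$, extended by zero. If $c_0$ is small, (6) shows that this inverse exists and
$$
(1-C\varepsilon)R_0\preceq R(\theta)\preceq(1+C\varepsilon)R_0\preceq2R_0 .\tag{8}
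$$
The same holds for $R^{(i)}(\theta)$, which is defined with $N^{(i)}$ in place of $N$. For $v\in V$ put
$$
w(\theta,v)=-R(\theta)Nv,\qquad F_\theta(v)=(Nv)^\top R(\theta)Nv .
$$
For unit $v$ we have $\|w(\theta,v)\|\lesssim\varepsilon$. Completing the square gives
$$
\min_{w\in W}\,(v+w)^\top(M+N-\theta I)(v+w)=v^\top Nv-\theta-F_\theta(v),\tag{9}
$$
and the minimum is attained at $w(\theta,v)$.

Let $\hat\theta=\lambda-nq$. Testing the Rayleigh quotient on $V$ gives $\hat\theta\le\|E\|$. Since $M+N$ is nonnegative on $W$, any $y=v+w\in V\oplus W$ satisfies
$$
y^\top(M+N)y\ge v^\top Ev+2w^\top Ev\ge-2\|E\|\,\|y\|^2 .
$$
Hence $|\hat\theta|\le C_1\varepsilon g$. Projecting the eigenvector equation onto $W$ gives $\hat w=w(\hat\theta,\hat v)$, and in particular $\hat v\ne0$. The form $L-\lambda I$ is nonnegative on $\mathbf 1^\perp$ and vanishes at $u$. So (9) shows that
$$
\hat v\ \text{ maximizes }\ F_{\hat\theta}(v)-v^\top Nv\ \text{ over unit }v\in V,\ \text{ and the maximum is }-\hat\theta .\tag{10}
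$$

#### 5.3.2 The entrywise bound

We claim that with probability $1-O(n^{-10})$, for all unit $v\in V$, all $|\theta|\le C_1\varepsilon g$ and all $i$,
$$
\|w(\theta,v)\|_\infty\lesssim\frac\varepsilon{\sqrt n},\qquad|X_i^\top w(\theta,v)|\lesssim\frac{\varepsilon^2\delta_i}{\sqrt n}.\tag{11}
$$
The first bound gives part (1) of the theorem.

The vector $w(\theta,v)$ is linear in $v$, and the resolvent identity gives $\|w(\theta,v)-w(\theta',v)\|\lesssim\varepsilon|\theta-\theta'|/g$. It therefore suffices to let $v$ range over a fixed orthonormal basis, and $\theta$ over a fixed grid of spacing $\varepsilon g/n$. Fix such $v$ and $\theta$, and write
$$
w=w(\theta,v),\qquad y=v+w,\qquad\omega=\|w\|_\infty+\frac{\varepsilon}{\sqrt n},\qquad\omega'=\|w\|_\infty+\frac1{\sqrt n}.
$$
Then $\|y\|_\infty\lesssim\omega'$ and $\varepsilon\omega'\le\omega\le\omega'$.

Let $w^{(i)}=-R^{(i)}(\theta)N^{(i)}v$, with $w^{(i)}=0$ if the inverse does not exist. This vector is independent of $X_i$. Subtracting the two linear systems gives
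$$
w-w^{(i)}=-R^{(i)}(\theta)(N-N^{(i)})y=-R^{(i)}(\theta)\Big\{(Ny)_ie_i+\sum_jX_{ij}(y_j-y_i)e_j\Big\}.
$$
By (8), $\|R^{(i)}e_i\|^2\le\|R^{(i)}\|\,R^{(i)}_{ii}\lesssim1/(g\delta_i)$. Together with (5) and (7), this yields
$$
\|X_i\|\,\|w-w^{(i)}\|\lesssim\sqrt{\frac{d_i}{g\delta_i}}\,|(Ny)_i|+\frac{d_i}g\,\omega'\le\varepsilon|(Ny)_i|+\varepsilon\delta_i\omega .\tag{12}
$$

Let $[\,\cdot\,]_t$ clip each coordinate to $[-t,t]$. Consider the levels $t=2^r\varepsilon/\sqrt n$ with integers $0\le r\le\log_2n$. Apply Bernstein's inequality conditionally on $w^{(i)}$. With probability $1-O(n^{-10})$,
$$
|X_i^\top[w^{(i)}]_t|\lesssim t\sqrt{d_i\log n}\le\varepsilon\delta_it
$$
simultaneously for all $i$, all levels, and all $v$ and $\theta$ under consideration.

Choose a level with $\|w\|_\infty\le t\le2\omega$. Clipping at this level does not increase the distance from $w^{(i)}$ to $w$. Hence, by (12),
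$$
|X_i^\top w|\lesssim\varepsilon\delta_i\omega+\varepsilon|(Ny)_i| .
$$
On the other hand, $(Ny)_i=(X_i^\top\mathbf 1)y_i-X_i^\top v-X_i^\top w$. So (7) gives $|(Ny)_i|\lesssim\varepsilon\delta_i\omega'+|X_i^\top w|$. For small $c_0$, these two inequalities imply
$$
|(Ny)_i|\lesssim\varepsilon\delta_i\omega',\qquad|X_i^\top w|\lesssim\varepsilon\delta_i\omega .\tag{13}
$$

The vector $(M+N-\theta I)y$ is orthogonal to $\mathbf 1$ and to $W$. It therefore equals the projection of $(E-\theta I)y$ onto $V$, and its entries are $O(\varepsilon g/\sqrt n)$. Since $My=Mw$, (13) gives $|(Mw)_i|\lesssim\varepsilon\delta_i\omega'$.

Each primitive community has at least $n/\xi$ units, so $0\le P_{ij}-q\le\xi\delta_i/n$. By the Cauchy–Schwarz inequality,
$$
\Big|\sum_j(P_{ij}-q)w_j\Big|\le\delta_i\sqrt{\xi/n}\,\|w\|\lesssim\frac{\varepsilon\delta_i}{\sqrt n}.
$$
Now (3) gives $\|w\|_\infty\lesssim\varepsilon\omega'$, and hence $\|w\|_\infty\lesssim\varepsilon/\sqrt n$ for small $c_0$. Substituting this into (13) proves (11).

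#### 5.3.3 The second-order term

If $v\in V$ corresponds to $z\in\mathcal H$, then $v^\top Nv=\sigma\Gamma(z)$. Define $\Psi$ by
$$
F_{\hat\theta}(v)=\sigma\{B(z)+\bar\beta\|z\|^2+\Psi(z)\},\qquad\bar\beta=\sum_a\pi_a\beta_a .
$$
By (10), $x$ maximizes (1), and it remains to bound $\Psi$. The dimension of $V$ is bounded. By polarization, a quadratic form on $V$ can thus be bounded in probability by evaluating it at deterministic unit vectors.

Fix such a vector $v$ and let $f=Nv$, so that $f_i=\sum_jX_{ij}(v_i-v_j)$. Only pairs in different children contribute. Therefore
$$
\mathbb Ef_i^2=\sigma^2\sum_j(v_i-v_j)^2=\sigma^2(z_{a(i)}^2+1),\qquad\mathbb E\,f^\top\Delta^{-1}f=\sigma\{B(z)+\bar\beta\}.
$$
The polynomial $f^\top\Delta^{-1}f$ is of the type in Lemma 5.2, with $r=2$, $\tau=n\sigma^2$ and coefficients $O(1/(nh_1))$. Since $\tau/h_1=\sigma\beta_1$, its standard deviation is $\sigma\beta_1\cdot O((n\sigma)^{-1}+n^{-1/2})$.

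A deterministic unit vector $\varphi$ in the range of $\Pi$ has entries $O(n^{-1/2})$. Hence $\varphi^\top f=\sum_{i<j}X_{ij}(\varphi_i-\varphi_j)(v_i-v_j)$ has variance $O(\sigma^2)$, and
$$
\|\Pi f\|=O_{\mathbb P}(\sigma).\tag{14}
$$
Combining these estimates with (4), we obtain
$$
f^\top R_0f=\sigma\{B(z)+\bar\beta\}+\sigma\beta_1\cdot O_{\mathbb P}\Big(\frac1{n\sigma}+\frac1{\sqrt n}+\frac{h_1}{ng}\Big).\tag{15}
$$
Since $h_1\le n$ and $g\to\infty$, part (2) follows from (8) and (15).

#### 5.3.4 The third-order term

Assume now that the model is single-scale. Then $\sigma\beta_1\asymp1$ and $h_1/(ng)\asymp1/n$. By (15), it suffices to show that $F_{\hat\theta}(v)=f^\top R_0f+O_{\mathbb P}(1/d)$.

We have $\mathbb E\|f\|^2=2n\sigma^2\lesssim d$, so (8) and (10) give $\hat\theta=O_{\mathbb P}(1)$. Put $\psi=R_0f$ and $N'=N-\hat\theta I$. Two applications of the resolvent identity give
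$$
F_{\hat\theta}(v)=f^\top R_0f-\psi^\top N'\psi+(N'\psi)^\top R(\hat\theta)N'\psi .
$$
Here $\|\psi\|^2=O_{\mathbb P}(1/d)$ and $\|R(\hat\theta)\|\lesssim1/d$. It is therefore enough to prove
$$
\psi^\top N\psi=O_{\mathbb P}(1/d),\qquad\|N\psi\|=O_{\mathbb P}(1).\tag{16}
$$

Let $\chi=\Delta^{-1}f$. Lemma 5.2 applies, with $\tau=d$ and coefficients $O(1/(nd^2))$, to both
$$
\chi^\top N\chi=\sum_{i<j}X_{ij}(\chi_i-\chi_j)^2\quad\text{and}\quad\|N\chi\|^2=\sum_i\Big(\sum_jX_{ij}(\chi_i-\chi_j)\Big)^2 .
$$
The first is cubic, with mean $O(1/d)$ and variance $O(1/(nd))$. The second is quartic, with mean $O(1)$. Since $d\le n$, (16) holds with $\chi$ in place of $\psi$.

By (4) and (14), $\|\psi-\chi\|=O_{\mathbb P}((nd)^{-1/2})$. By Lemma 5.1(1), $\|N\|=O_{\mathbb P}(\sqrt{d\log n})$. Hence $\|N\psi\|=O_{\mathbb P}(1)$, and
$$
\psi^\top N\psi-\chi^\top N\chi=(\psi-\chi)^\top N(\psi+\chi)=O_{\mathbb P}(1/d).
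$$
This proves (16) and part (3). ∎

### 5.4 Proof of Theorem 3.2

Consider the first split. If $k=2$, the two coordinates of $x$ have opposite signs and absolute values at least $\xi^{-1/2}$. Theorem 3.1(1) then shows that the split is exact.

If $k\ge3$, the assumptions give $\beta_1\to\infty$, $n\sigma=\beta_1h_1\to\infty$ and $\gamma\ge\kappa\beta_1/2$. By Theorem 3.1(2),
$$
\|\Psi-\Gamma\|\le(C\varepsilon+o_{\mathbb P}(1))\beta_1 .
$$
If $c$ is small, Lemma 5.3(2) and Theorem 2.2(3) show that, with probability tending to one, $x$ has the signs of $\pm x^*$ and $\min_a|x_a|\ge c'(\xi)\kappa$. By Theorem 3.1(1), the split is $\{\mathcal G_1,\mathcal G_1^c\}$.

Every internal node of the caterpillar refinement is the union of the children $j,\dots,k_s$ of some node $s$. This is a deterministic set of size at least $n/\xi$, and the graph induced on it follows a model of the same kind. Deleting children leaves the scores of the other children unchanged and does not increase $\varepsilon$. So the argument above applies to each of these sets. There are fewer than $\xi$ of them, and a union bound completes the proof. ∎

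### 5.5 Proof of Theorem 3.3

In case (a), Theorem 3.1(2) gives $\|\Psi\|=o_{\mathbb P}(1)$. In case (b), we show below that $x$ maximizes $-\Gamma$ plus a form of norm $o_{\mathbb P}(1)$. In both cases, Lemma 5.4 and the continuous mapping theorem give the convergence of $x$.

The limit has no zero coordinate and $\varepsilon\to0$, so Theorem 3.1(1) gives strong consistency. Every nonconstant sign pattern is attained by the maximizers of a nonempty open set of forms. By Lemma 5.4, it has positive probability.

It remains to treat case (b). Let $\theta_0$ be a median of $\hat\theta$. Define $F_{\theta_0}$ as before whenever the compression of $M+N-\theta_0I$ to $W$ is at least $(g/2)I$, and set $F_{\theta_0}=0$ otherwise. This form always has norm $O(n^2)$.

Fix a unit vector $v\in V$. Take two graphs that differ only in the pair $\{i,j\}$ and both satisfy (6), (7) and (11). Let $y$ and $y'$ be the corresponding minimizers $v+w$ in (9) at $\theta_0$. Adding the edge raises the minimum by an amount between $(y_i-y_j)^2$ and $(y'_i-y'_j)^2$. By (11), both numbers equal $(v_i-v_j)^2+O(\varepsilon/n)$. The term $v^\top Nv$ rises by exactly $(v_i-v_j)^2$, so $F_{\theta_0}(v)$ changes by $O(\varepsilon/n)$.

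Resampling a pair changes the graph with probability at most $2d/n$. The Efron–Stein inequality therefore gives
$$
\operatorname{Var}F_{\theta_0}(v)\lesssim n^2\cdot\frac dn\cdot\frac{\varepsilon^2}{n^2}+n^2\cdot n^4\cdot n^{-10}=o(\sigma^2).
$$
The form $\mathbb EF_{\theta_0}$ is invariant under permutations of the children, so it equals $\phi_n\|v\|^2$ for a number $\phi_n$. Thus $F_{\theta_0}=\phi_n+o_{\mathbb P}(\sigma)$ uniformly on the unit sphere.

On the event (6), we have $\partial_\theta F_\theta(v)=\|w(\theta,v)\|^2\in[0,C\varepsilon^2]$. Hence
$$
G(\theta)=\theta+\max_{v\in V,\ \|v\|=1}\{F_\theta(v)-v^\top Nv\}
$$
is increasing with slope at least one, and $G(\hat\theta)=0$ by (10). Also $G(\theta_0)=\theta_0+\phi_n+O_{\mathbb P}(\sigma)$. Since $\theta_0$ is a median, each of the events $G(\theta_0)\ge0$ and $G(\theta_0)\le0$ has probability at least $1/2-o(1)$. This forces $\theta_0+\phi_n=O(\sigma)$, and so $|\hat\theta-\theta_0|\le|G(\theta_0)|=O_{\mathbb P}(\sigma)$.

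It follows that $\|F_{\hat\theta}-F_{\theta_0}\|=O_{\mathbb P}(\varepsilon^2\sigma)$. Hence $F_{\hat\theta}=\phi_n+o_{\mathbb P}(\sigma)$ on the unit sphere, and the claim follows from (10). ∎

### 5.6 Proof of Theorem 3.4

The model is single-scale throughout this subsection.

#### 5.6.1 Keeping the profile away from zero

**Lemma 5.5.** If $\|\Psi\|=o_{\mathbb P}(1)$, then $1/\min_a|x_a|=O_{\mathbb P}(1+\beta_1)$.

*Proof.* The case $k=2$ is trivial. Otherwise, it suffices to prove the claim along a further subsequence of any given subsequence. We may therefore assume that $\pi$ converges and that $t_{a,n}:=\beta_1-\beta_a\to t_a\in[0,\infty]$ for each $a$. If $t_2=\infty$, Lemma 5.3(2) gives $|x_a|\gtrsim\gamma/\beta_1\ge1/\beta_1$ with probability tending to one.

Suppose that $t_2<\infty$, and let $J=\{a:t_a<\infty\}$. By Skorokhod's representation, we may assume that $\Gamma\to\Gamma_\infty$ and $\Psi\to0$ almost surely. The vector $x$ maximizes
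$$
Q_n(z)=-\sum_a\pi_at_{a,n}z_a^2-\Gamma(z)+\Psi(z).
$$
Testing on $\mathcal H_J$ shows that the maximum $\mu_n$ is bounded. Hence $x_a\to0$ for $a\notin J$.

Let $\mu_\infty$ be the maximum of $-\sum_{a\in J}\pi_at_az_a^2-\Gamma_\infty(z)$ on the unit sphere of $\mathcal H_J$. Testing on $\mathcal H_J$ gives $\liminf\mu_n\ge\mu_\infty$. Dropping the nonpositive terms with $a\notin J$ from $Q_n(x)$ then shows that $\mu_n\to\mu_\infty$, and that every limit point of $x$ attains $\mu_\infty$. By Lemma 5.4, $x$ converges up to sign to a vector $x^\infty$ with $x_a^\infty\ne0$ for $a\in J$.

Now let $a\notin J$ and put $\varphi=e_a/\pi_a-e_1/\pi_1\in\mathcal H$. We use the same symbols for quadratic forms and their bilinear forms. Stationarity of $Q_n$ in the direction $\varphi$ gives
$$
-t_{a,n}x_a=\Gamma(\varphi,x)-\Psi(\varphi,x)+\mu_n(x_a-x_1)\ \longrightarrow\ \Gamma_\infty(\varphi,x^\infty)-\mu_\infty x_1^\infty .
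$$
Condition on the restriction of $\Gamma_\infty$ to $\mathcal H_J$, which determines $\mu_\infty$ and $\pm x^\infty$. Since $\varphi\notin\mathcal H_J$, this restriction does not determine $\Gamma_\infty(\varphi,x^\infty)$. By Lemma 5.4, that variable is conditionally Gaussian with positive variance. So the limit is almost surely nonzero, and the claim follows from $t_{a,n}\le\beta_1$. ∎

#### 5.6.2 From the profile to the signs

For a leaf $\ell$ with $\mathcal G_\ell\subset\mathcal G_a$, put
$$
s_\ell(z)^2=nq+\delta_\ell z_a^2,\qquad\hat m_\ell=\frac{\delta_\ell|x_a|}{s_\ell(x)}\asymp\sqrt d\,|x_a| .
$$

**Lemma 5.6.**

1. $\mathrm{err}\cdot d\min_ax_a^2=O_{\mathbb P}(1)$.
2. If $d=o(n)$, the smaller part of $\mathcal G_\ell$ has size $(\Phi(-\hat m_\ell)+o_{\mathbb P}(1))\,n_\ell$.
3. If $d=o(n)$ and $\eta\in(0,1)$ is fixed, the following hold with probability tending to one. If $\hat m_\ell\ge(1+\eta)\sqrt{2\log n}$, then $u$ has the sign of $x_a$ throughout $\mathcal G_\ell$. If $\hat m_\ell\le(1-\eta)\sqrt{2\log n}$, then $u$ takes both signs on $\mathcal G_\ell$.

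*Proof.* Let $Y_{ib}=\sum_{j\in\mathcal G_b}X_{ij}$ and $Y_i(z)=\sum_bY_{ib}z_b$. Since $(P\hat v)_i=\delta_i\hat v_i$, the eigenvector equation reads
$$
\{(A\mathbf 1)_i-\lambda\}\sqrt n\,u_i=\delta_ix_{a(i)}+Y_i(x)+\rho_i,\qquad\rho=\sqrt n\,(P\hat w+X\hat w).\tag{17}
$$
By (7) and $|\hat\theta|\lesssim\varepsilon g$, the factor in braces is at least $(1-C\varepsilon)\delta_i>0$.

We first bound $\rho$. By (8), $\|\hat w\|\le2\|N\hat v\|/g=O_{\mathbb P}(d^{-1/2})$. The space $W_0=W\cap\operatorname{range}\Pi$ is invariant under $M$ and contains $\Pi\hat w$. For $\varphi$ in a fixed orthonormal basis of $W_0$, we have $\mathbb E\|N\varphi\|^2\lesssim d$. Together with (14), this gives
$$
\varphi^\top(M-\hat\theta I)\hat w=-\varphi^\top N\hat v-(N\varphi)^\top\hat w=O_{\mathbb P}(1).
$$
Hence $\|\Pi\hat w\|=O_{\mathbb P}(1/d)$. Since $P=P\Pi$ and $\|P_i\|\le d/\sqrt n$, we get $\sqrt n\,\|P\hat w\|_\infty=O_{\mathbb P}(1)$. Using (11), and the bound $\|X\|=O_{\mathbb P}(\sqrt{d\log n})$ from Lemma 5.1(1), we conclude that
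$$
\|\rho\|_\infty=O_{\mathbb P}(\log n)=o_{\mathbb P}(\sqrt{d\log n}),\qquad\frac{\|\rho\|^2}n=O_{\mathbb P}(\log n)=o_{\mathbb P}(d).\tag{18}
$$
By a second moment bound and (7), we also have
$$
\frac1n\sum_{i,b}Y_{ib}^2=O_{\mathbb P}(d),\qquad\max_{i,b}|Y_{ib}|=O_{\mathbb P}(\sqrt{d\log n}).\tag{19}
$$
If $u_i$ does not have the sign of $x_{a(i)}$, then $|Y_i(x)+\rho_i|\ge g\min_a|x_a|$. Summing squares proves part (1).

Now let $d=o(n)$. We claim that, uniformly over unit $z\in\mathcal H$ and $t\in\mathbb R$,
$$
\frac{|\{i\in\mathcal G_\ell:Y_i(z)\le t\,s_\ell(z)\}|}{n_\ell}=\Phi(t)+o_{\mathbb P}(1),\qquad\frac{\max_{i\in\mathcal G_\ell}Y_i(z)}{s_\ell(z)\sqrt{2\log n}}=1+o_{\mathbb P}(1).\tag{20}
$$
Parts (2) and (3) follow from (17), (18) and (20), applied with $z=\pm x$.

By (19), finite nets in $z$, and monotonicity in $t$, it suffices to prove (20) for deterministic $z$ and $t$. For $i\in\mathcal G_\ell$, the variable $Y_i(z)$ is a sum of independent bounded centered terms. Its variance is $(1+o(1))s_\ell(z)^2\asymp d$. Two such sums share only one term, so after scaling they converge jointly to independent standard normal variables. Exchangeability within $\mathcal G_\ell$ and Chebyshev's inequality give the first statement.

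The upper bound in the second statement follows from Bernstein's inequality, because $d=\omega(\log n)$. For the lower bound, fix a set $H\subset\mathcal G_\ell$ of size $\lfloor n/\log^2n\rfloor$. By Bernstein's inequality, the pairs inside $H$ contribute $o_{\mathbb P}(\sqrt{d\log n})$ to $Y_i(z)$, uniformly in $i\in H$. The remaining sums are independent and have variance $(1+o(1))s_\ell(z)^2$. For fixed $\eta\in(0,1)$ and large $n$, Lemma 5.1(2) shows that each of them exceeds $(1-\eta)s_\ell(z)\sqrt{2\log n}$ with probability at least $n^{-(1-\eta)}$. So at least one does, with probability tending to one. ∎

#### 5.6.3 Completing the proof

Put $\alpha=(h_2-h_1)/\sqrt d$ and $\zeta=d/\sqrt n$. By the definitions and Theorem 3.1(3),
$$
\zeta\beta_1\asymp\sqrt d,\qquad\zeta\gamma\asymp\alpha,\qquad\zeta\|\Psi\|=O_{\mathbb P}\Big(\frac{1+\zeta}{\sqrt d}\Big)=o_{\mathbb P}(1+\zeta).
$$
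For $k\ge3$ and $h_1<h_2$, Theorem 2.2(3) gives $\sqrt d\,|x_a^*|\gtrsim\alpha$ for all $a$. It also gives $\sqrt d\,|x_a^*|\asymp\alpha$ whenever $h_a\ge(1+\kappa)h_1$. This proves $m\asymp\alpha$. Lemmas 5.3 and 5.5 yield three facts, of which the first two concern $k\ge3$.

- **(F1)** If $h_a\ge(1+\kappa)h_1$, then $\sqrt d\,|x_a|\lesssim\alpha+\zeta\|\Gamma\|+o_{\mathbb P}(1+\zeta)$.
- **(F2)** If $\alpha\gtrsim1$ and $\zeta=o(\alpha)$, then, up to a global sign, $x_a=(1+o_{\mathbb P}(1))x_a^*$ for all $a$. Consequently $\hat m_\ell=(1+o_{\mathbb P}(1))\,m_\ell\,(1+m_\ell^2/\delta_\ell)^{-1/2}$.
- **(F3)** If $\zeta\to\infty$, then $\|\Psi\|=o_{\mathbb P}(1)$, and so $1/(\sqrt d\min_a|x_a|)=O_{\mathbb P}(1/\zeta)$.

*Part (1).* Weak consistency follows from (F3) and Lemma 5.6(1). If $\zeta/\sqrt{\log n}\to\infty$, then (F3) gives $\varepsilon/\min_a|x_a|=o_{\mathbb P}(1)$, and Theorem 3.1(1) gives strong consistency.

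*Part (2).* Suppose that $\alpha+\zeta\to\infty$. Along subsequences, either $\zeta\to\infty$, or $\zeta$ is bounded and $\alpha\to\infty$. The first case is part (1). The second follows from (F2) and Lemma 5.6(1).

Conversely, suppose that $\alpha+\zeta$ is bounded along a subsequence. By (F1), $\hat m_\ell=O_{\mathbb P}(1)$ for each leaf $\ell$ in child $k$. By Lemma 5.6(2), $\mathrm{err}$ does not tend to zero in probability.

*Part (3).* Here $\zeta\to0$. Along subsequences, either $\alpha\to0$ or $\alpha\gtrsim1$. In the first case, $m_\ell\to0$ and (F1) gives $\hat m_\ell=o_{\mathbb P}(1)$. In the second case, (F2) and $\delta_\ell\to\infty$ give $\Phi(-\hat m_\ell)=\Phi(-m_\ell)+o_{\mathbb P}(1)$. Lemma 5.6(2) applies in both cases.

*Part (4).* Here $\zeta=o(\sqrt{\log n})$. Suppose first that $\alpha\gtrsim\sqrt{\log n}$, so that (F2) applies. The function $t\mapsto t(1+t^2/\delta_\ell)^{-1/2}$ is increasing, and it equals $(1+o(1))t$ when $t=O(\sqrt{\log n})$. Both assertions now follow from Lemma 5.6(3) and the sign pattern of $x^*$.

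It remains to consider subsequences along which $\alpha=o(\sqrt{\log n})$. These arise only in the second assertion. By (F1), $\hat m_\ell=o_{\mathbb P}(\sqrt{\log n})$ for each leaf $\ell$ in child $k$, and Lemma 5.6(3) shows that $\mathcal G_\ell$ is cut.

*Part (5).* Here $\alpha=0$ and $\zeta=O(\sqrt{\log n})$. For a leaf $\ell$ in child $k$, (F1) gives
$$
\hat m_\ell\le(C'\|\Gamma\|+o_{\mathbb P}(1))\sqrt{\log n}
$$
for a constant $C'$. The event $C'\|\Gamma\|<1$ has probability bounded away from zero. By Lemma 5.6(3), so does the event that $\mathcal G_\ell$ is cut. ∎

### 5.7 Proof of Corollary 3.5

There are boundedly many unions of two or more siblings in $\mathcal T$, and the graph induced on each follows a model of the same kind. If none of these graphs is split through a child, the algorithm returns a binary refinement. The positive statement in part (1) thus follows from Theorem 3.4(1) and a union bound. The negative statement is Theorem 3.4(5), applied to the proportions $(1/4,1/4,1/2)$ of Section 4.

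For part (2), the profile has weighted mean zero and variance one, so its range is at least $2$. Two consecutive sorted values of $x$ therefore differ by at least $2/\xi$. By Theorem 3.1(1), the sorted entries of $\sqrt n\,u$ have a gap of at least $2/\xi-2C\varepsilon$. A gap that separates two members of the same child is at most $2C\varepsilon$. So for small $\varepsilon$ the widest gap cuts no child, and the same union bound applies. ∎

## 6 Conclusion and Discussion

At a node with three or more children, the sign split of the Fiedler vector is governed by an explicit quadratic form in the group averages. In sparse networks with separated scores, this form turns the node into a caterpillar ordered by harmonic mean excess degree. When the two lowest scores tie below a larger one, weak and strong consistency require degrees $\omega(\sqrt n)$ and $\omega(\sqrt{n\log n})$, respectively. Cutting at the widest gap keeps the communities intact at logarithmic degree, although the added branchings still do not represent closeness between groups.

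Our results leave several cases open. The sharp constant in Theorem 3.4 is proved for $d=\omega(\log n)$, and at $d\asymp\log n$ we expect Poisson tails to replace the Gaussian ones. The necessary conditions exclude models in which all scores are asymptotically equal. For $d=O(\sqrt n)$, we have treated that case only when the children are identical. Finally, the number of children is bounded throughout. It would be interesting to know how fast it can grow before the caterpillar rule fails.
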